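# Minimax Estimation of an Additive Quantile Regression Model with Dependent Errors: The Minimum of the Quantile Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an additive quantile regression model with absolutely regular errors that are independent of the covariates. The covariates are i.i.d., and their density is bounded above and below and is known or accurately estimated. The component of interest has smoothness $p$ and the others have smoothness $s$, where $1<s\le p$. Consider the error laws, subject to fixed mixing and density bounds, whose quantile spectrum is at most $\tau$ at some frequency. We prove that the pointwise minimax rate over this class is
$$\Big\{\big(\tau+n^{-s/(s+1)}\big)/n\Big\}^{p/(2p+1)} .$$
One estimator attains this rate without knowing $\tau$, the frequency or the error law. The value $\tau=0$ occurs for a 3-dependent error sequence with normal marginals. For that sequence the usual rate $n^{-p/(2p+1)}$ is not optimal, and if $s<p$ no estimator reaches the rate of an oracle that knows the other components.

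*Keywords:* Additive models; Dependent data; Minimax lower bound; Oracle efficiency; Quantile spectrum.

## 1 Introduction

Let a response $Y$ be related to covariates $X\in[0,1]^d$ through
$$Y_i=Q(X_i)+\mathcal E_i,\qquad \mathbb P(\mathcal E_i\le 0)=\alpha,\qquad i=1,\dots,n,\tag{1.1}$$
where $0<\alpha<1$ and the stationary sequence $(\mathcal E_i)$ is independent of the covariates. The conditional quantile is taken to be additive,
$$Q(x)=c_\alpha+q_1(x_1)+\dots+q_d(x_d),\qquad \int_0^1q_u=0,\tag{1.2}$$
and the aim is to estimate $q_1$ at a point.

De Gooijer and Zerom (2003), Horowitz and Lee (2005) and Lee, Mammen and Park (2010) estimate additive quantile components at the univariate rate, which is $n^{-p/(2p+1)}$ for smoothness $p$. Cheng, De Gooijer and Zerom (2009), hereafter CDZ, treat absolutely regular data; see also Cheng and De Gooijer (2023). Their second estimator has this rate and the limit law of a local polynomial estimator that knows the other components. Both benchmarks come from independent sampling, where the oracle principle has strong support in mean regression (Horowitz, Klemelä and Mammen 2006; Gregory, Mammen and Wahl 2021; Jirak, Meister and Rohde 2026). It extends there to components of unequal smoothness (van de Geer and Muro 2014; Wahl 2014).

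We ask how far these benchmarks can be improved when the errors are dependent. Call $H_i=\mathbb I(\mathcal E_i\le0)$ the *hits*. With $\iota^2=-1$, put
$$S(\lambda)=\sum_{j\in\mathbb Z}\operatorname{cov}(H_0,H_j)e^{\iota j\lambda},\qquad S_*=\min_\lambda S(\lambda).$$
Up to normalization, $S$ is the quantile spectrum of Li (2008) and Dette, Hallin, Kley and Volgushev (2015).

The factor $\alpha(1-\alpha)$ in the variance of CDZ is the arithmetic mean of $S$. Xiao, Linton, Carroll and Mammen (2003) reduce the corresponding variance in mean regression by prewhitening. Applied to the hits, a one-sided linear filter can lower the variance to the geometric mean of $S$, and a two-sided filter to the harmonic mean. Yang (2001) obtains minimax rates for dependent Gaussian errors, in regimes where the rate is no faster than under independence.

In this paper we show that, up to constants, one can go down to the *minimum* of $S$, until a floor set by the roughest component is reached. Define
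$$w_n=n^{-s/(s+1)},\qquad r_n(\tau)=\{(\tau+w_n)/n\}^{p/(2p+1)} .\tag{1.3}$$
Under conditions C1–C4 below, one estimator has error $O_{\mathbb P}(r_n(S_*))$ for every error law. No estimator improves on $r_n(\tau)$ over the laws with $S_*\le\tau$. Because the floor $w_n$ depends on the nuisance smoothness $s$, the oracle principle can fail.

Two ideas are borrowed. Exact recovery of an integer-valued variable from accurate linear prediction underlies the rigidity results of Ghosh and Peres (2017) and Borichev, Sodin and Weiss (2018). We use it to turn (1.1) into a boundary problem. In boundary models the rate $n^{-p/(p+1)}$ is classical, and so is the rate $(w_n/n)^{1/2}$ for linear functionals (Korostelev and Tsybakov 1993; Reiß and Selk 2017). Here the marginal error density is smooth, so the boundary has to be recovered from an unknown dependence structure.

Section 2 constructs the error sequences and gives the lower bounds. Section 3 presents the estimator and the comparison with the oracle. Section 4 discusses an example and Section 5 concludes. Proofs are in two appendices.

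## 2 Error sequences with paired hits

Let $g_\alpha$ be the normal density with variance one and $\alpha$-quantile zero. Take any stationary $\{0,1\}$-valued sequence $(H_i)$ with mean $\alpha$. Given this sequence, draw the $\mathcal E_i$ independently from $g_\alpha$, conditioned on $(-\infty,0]$ if $H_i=1$ and on $(0,\infty)$ otherwise. We call the result the *normal completion* of $(H_i)$. Its marginal density is $g_\alpha$ and its hits are the $H_i$.

Next we construct a binary sequence with a given mean $\alpha'$ whose spectrum vanishes at $\pi$. Suppose first that $\alpha'\le1/2$. Mark the local maxima of an i.i.d. uniform sequence, retain each mark independently with probability $3\alpha'/2$, and let $V_i$ indicate a retained mark. Marks are never adjacent, so
$$B_i=V_i+V_{i-1}$$
is binary. It is 3-dependent with mean $\alpha'$, and its spectrum $S_B(\lambda)=|1+e^{\iota\lambda}|^2S_V(\lambda)$ vanishes at $\pi$. For $\alpha'>1/2$, take the complement of the sequence with mean $1-\alpha'$. The normal completion of $(B_i)$ with $\alpha'=\alpha$ will be called the *paired errors*. They have $S_*=0$.

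For $0<\tau\le1$ we also need a smooth version. Put $\epsilon=\tau\min(\alpha,1-\alpha)/2$ and $\chi=\sin^2\psi$, where $\psi$ equals $\pi/2$ on $(-\infty,-\epsilon]$, equals $0$ on $[\epsilon,\infty)$, and is linear in between. Take $(B_i)$ with $\alpha'=\int\chi g_\alpha$. Given $(B_i)$, draw the $\mathcal E_i$ independently with densities
$$\chi g_\alpha/\alpha'\quad\text{if }B_i=1,\qquad (1-\chi)g_\alpha/(1-\alpha')\quad\text{if }B_i=0.\tag{2.1}$$
These *blurred paired errors* are again 3-dependent with marginal density $g_\alpha$. Let $\kappa=\mathbb E(H_0|B_0=1)-\mathbb E(H_0|B_0=0)$. Conditional independence gives
$$S(\lambda)=\kappa^2S_B(\lambda)+\mathbb E\operatorname{var}(H_0|B_0).\tag{2.2}$$
Hence $S_*\le\mathbb P(H_0\ne B_0)\le\mathbb P(|\mathcal E_0|\le\epsilon)\le\tau$.

### 2.1 Asymptotic lower bounds

Let $\Sigma(p,R)$ be the Hölder ball on $[0,1]$. Its members have derivatives of orders $0,\dots,\lceil p\rceil-1$ bounded by $R$, and the last of these is Hölder with exponent $p-\lceil p\rceil+1$ and constant $R$. Write $\beta(m)$ for the absolute regularity coefficients of $(\mathcal E_i)$. Fix $A\ge1$ and $\theta>3$.

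**C1.** $1<s\le p$ and $R\ge1$. The function $Q$ belongs to the class $\mathcal Q$ of functions (1.2) with $|c_\alpha|\le1$, $q_1\in\Sigma(p,1)$ and $q_u\in\Sigma(s,R)$ for $u\ge2$.

**C2.** The $X_i$ are i.i.d., independent of $(\mathcal E_i)$, with density $f$ satisfying $A^{-1}\le f\le A$ on $[0,1]^d$. A nonrandom function $\tilde f$ with $\|\tilde f-f\|_\infty\le An^{-p/(2p+1)}$ is available.

**C3.** $(\mathcal E_i)$ is strictly stationary and $\beta(m)\le Am^{-\theta}$.

**C4.** $\mathbb P(\mathcal E_0\le0)=\alpha$ and $\mathbb P(|\mathcal E_0|>A)\le1/4$. The density $g$ of $\mathcal E_0$ is $A$-Lipschitz, with $g\le A$ and $g(0)\ge A^{-1}$. For $j\ne0$, the pair $(\mathcal E_0,\mathcal E_j)$ has a density bounded by $A$.

The paired and blurred paired errors satisfy C3 and C4 whenever $A$ exceeds a constant $A_0(\alpha,\theta)$.

**Theorem 2.1.** *Assume C1 and C2, and fix $x_0\in(0,1)$. There is $c>0$, depending only on $\alpha,p,s,A$, such that for all large $n$ and every estimator $\hat q$,*
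$$\sup_{Q\in\mathcal Q}\mathbb P\big\{|\hat q-q_1(x_0)|\ge c\,(w/n)^{p/(2p+1)}\big\}\ge1/3$$
*in each of the following cases.*

*(a) $d\ge2$, the errors are the normal completion of any stationary hit sequence, and $w=R^{1/(s+1)}w_n$.*

*(b) The errors are as in (a), and $w=n^{-p/(p+1)}$.*

*(c) The errors are the blurred paired errors, and $w=\tau$. This case is uniform in $\tau\in(0,1]$.*

*The estimator may use $f$ and the error law. In (b) and (c) it may also use $c_\alpha,q_2,\dots,q_d$.*

**Remark 1.** Part (a) holds for every law of the hits. Hence no assumption on the hits alone, even complete knowledge of their law, guarantees a rate faster than $r_n(0)$.

**Remark 2.** The last part of C2 is trivial if $f$ is known. If $f$ lies in a Hölder ball of order greater than $pd$, a standard density estimator computed from a separate half of the sample satisfies it with probability tending to one.

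## 3 An adaptive estimator

The estimator first isolates observations that lie close to the quantile surface. It then infers from their neighbours in time which side of the surface they lie on.

Divide the sample into five consecutive parts of length $m=\lfloor n/5\rfloor$. The first, third and fifth parts are called segments 1, 2 and 3. The constants $C_1,C_2$ (large) and $w_*$ (small) below depend only on $\alpha,p,s,d,R,A,\theta$. They are fixed in the proofs.

**Step 1: a pilot from segment 1.** Let $\Pi_k$ be the kernel of the $L^2[0,1]$ projection onto piecewise polynomials of degree $\lceil p\rceil-1$ on $k$ equal cells. Put $\omega=\{4(A+dR+1)\}^{-1}$ and
$$z_{u,k}(x)=\frac1m\sum_{i=1}^m\Pi_k(x,X_{i,u})\frac{e^{\iota\omega Y_i}}{\tilde f(X_i)} .$$
This is an internalized smoother in the sense of Kim, Linton and Hengartner (1999), applied to a bounded transform of $Y$. Let $\tilde q_{u,k}$ be $\omega^{-1}\arg z_{u,k}$, centred to have integral zero.

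Take $k=\lceil n^{1/(2s+1)}\rceil$ and let $\tilde c$ be the sample $\alpha$-quantile of the $Y_i-\sum_u\tilde q_{u,k}(X_{i,u})$. Set $\tilde Q=\tilde c+\sum_u\tilde q_{u,k}$ and $e_i=Y_i-\tilde Q(X_i)$.

**Step 2: a scale and a frequency from segment 2.** Fix $\gamma$ with $1/2<\gamma<(s+1)/(2s+1)$. For each $w$ in $\mathcal W=\{2^jw_n:j\ge0\}\cap(0,w_*]$, put
$$\ell=\lceil w^{-1/2}\rceil,\qquad a=w^\gamma,\qquad J_i=\mathbb I\big(|e_i|\le13a<|e_{i+j}|\text{ for all }0<|j|<\ell\big).$$
Indices with $J_i=1$ are at least $\ell$ apart. With $\nu(x)=(1-x^2)_+^2$, define the decoded hit
$$\hat H_i(\lambda)=\mathbb I\Big(\alpha-\sum_{j\ne0}\nu(j/\ell)\cos(j\lambda)\{\mathbb I(e_{i+j}\le0)-\alpha\}>\tfrac12\Big).\tag{3.1}$$

Put $L=\lceil w_n^{-1/2}\rceil$ and cut segment 2 into $N=\lfloor m/(4L)\rfloor$ stretches of length $4L$. Let $\hat{\mathcal R}_w(Q',\lambda)$ be the average of
$$J_i\,\mathbb I\{\hat H_i(\lambda)\ne\mathbb I(Y_i\le Q'(X_i))\}\tag{3.2}$$
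over positions $L+1,\dots,L+\ell$ of all stretches.

Let $\mathcal Q_w\subset\mathcal Q$ be a smallest $w$-net in the supremum norm. Minimize $\hat{\mathcal R}_w$ over $\lambda\in\{2\pi j/\ell:0\le j<\ell\}$ and over those $Q'\in\mathcal Q_w$ with $\|Q'-\tilde Q\|_\infty\le2a$. Accept $w$ if the minimum is at most $C_1w$.

If no $w$ is accepted, return $\hat q_1=\tilde q_{1,k}$ with $k=\lceil n^{1/(2p+1)}\rceil$. Otherwise keep the smallest accepted $w$ and its minimizer $(\bar Q,\hat\lambda)$. Write $\bar q_1$ for the first component of $\bar Q$, and $\hat H_i=\hat H_i(\hat\lambda)$.

**Step 3: local polynomial fitting on segment 3.** Put $b=C_2w$ and $h=1/\lceil(n/b)^{1/(2p+1)}\rceil$. Let $K$ be a symmetric $C^2$ probability density that is positive exactly on $(-1,1)$, and let $G$ be its distribution function. Partition $[0,1]$ into cells $I$ of length $h$. On each cell let $\hat P_I$ minimize
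$$M_I(P)=\frac1{m'h}\sum_iJ_i(1-2\hat H_i)\frac{\mathbb I(X_{i,1}\in I)}{\tilde f(X_i)}\,G\Big(\frac{\bar Q(X_i)+P(X_{i,1})-Y_i}b\Big)\tag{3.3}$$
over polynomials of degree at most $\lceil p\rceil-1$ with $\sup_I|P|\le8a$. The sum omits the first and last $\ell$ indices of the segment, and $m'=m-2\ell$. Finally, $\hat q_1$ is the function that equals $\bar q_1+\hat P_I$ on each $I$, centred to have integral zero.

### 3.1 Asymptotic behavior

**Theorem 3.1.** *Assume C1–C4, with any fixed $d\ge1$. There are $C<\infty$ and $\epsilon_n\to0$, depending only on $\alpha,p,s,d,R,A,\theta$, such that for all $x\in[0,1]$ and $M>0$,*
$$\mathbb P\{|\hat q_1(x)-q_1(x)|>M\,r_n(S_*)\}\le C/M+\epsilon_n .$$

To state the minimax rate, fix $x_0\in(0,1)$ and a known $f$ as in C2. For a set $\mathcal P$ of error laws, define
$$\mathcal M_n(\mathcal P)=\inf\Big\{r:\ \inf_{\hat q}\sup_{\mathcal Q\times\mathcal P}\mathbb P(|\hat q-q_1(x_0)|>r)\le\tfrac14\Big\}.$$
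Let $\mathcal P_\tau$ be the set of laws that satisfy C3, C4 and $S_*\le\tau$. It contains the paired errors and, when $\tau>0$, the blurred paired errors. Theorem 2.1(a), (c) and Theorem 3.1 therefore give the following result.

**Corollary 3.2.** *Under C1 and C2, if $d\ge2$ and $A\ge A_0$, then $\mathcal M_n(\mathcal P_\tau)\asymp r_n(\tau)$ as $n\to\infty$, uniformly in $\tau\in[0,1]$.*

**The oracle benchmark.** Let $\mathcal M_n^{oracle}$ be the same quantity when $c_\alpha,q_2,\dots,q_d$ are known. The oracle can subtract these terms and apply Theorem 3.1 with $d=1$, $s=p$ and $R=1$. Theorem 2.1(b), (c) gives the matching lower bound. Comparing with Theorem 2.1(a), we obtain the next result.

**Corollary 3.3.** *Under the conditions of Corollary 3.2,*
$$\mathcal M_n^{oracle}(\mathcal P_\tau)\asymp\big\{(\tau+n^{-p/(p+1)})/n\big\}^{p/(2p+1)} .$$
*Thus the oracle rate is attainable over $\mathcal P_{\tau_n}$ if and only if $s=p$ or $w_n=O(\tau_n)$. For the single law $P_0$ of the paired errors and all large $n$,*
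$$\frac{\mathcal M_n(\{P_0\})}{\mathcal M_n^{oracle}(\{P_0\})}\ge c\Big(R^{\frac1{s+1}}\,n^{\frac1{s+1}-\frac1{p+1}}\Big)^{p/(2p+1)},\tag{3.4}$$
*where $c>0$ does not depend on $R$.*

**Remark 3.** If $s=p$, the right side of (3.4) exceeds any given constant once $R$ is large. So oracle efficiency in the minimax sense can fail even for two equally smooth components. This does not contradict CDZ, whose oracle is one particular local polynomial estimator.

## 4 An example

Take two independent uniform covariates and the paired errors. Each single observation then has the law it would have under normal errors. The sequence satisfies the conditions of CDZ on the error density and on dependence. Table 1 lists the exponents $\rho$ in the rates $n^{-\rho}$.

*Table 1: Rate exponents under the paired errors.*

| $(p,s)$ | Usual rate | Minimax rate | Oracle minimax rate |
|---|---|---|---|
| $(2,2)$ | $2/5$ | $2/3$ | $2/3$ |
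| $(3,2)$ | $3/7$ | $5/7$ | $3/4$ |
| $(4,2)$ | $4/9$ | $20/27$ | $4/5$ |

For the blurred paired errors with small $\tau$, the last term of (2.2) is of order $\tau$. The independent thinning keeps $S_V$ away from zero, so $S(\lambda)\asymp\tau+|1+e^{\iota\lambda}|^2$. The arithmetic mean of $S$ is then of order one and its harmonic mean is of order $\sqrt\tau$. Theorem 3.1 achieves the smaller variance factor $\tau$.

This gain is special to the spectrum of the hits. To see this, let the errors be Gaussian with their own spectrum equal to $\tau+|1+e^{\iota\lambda}|^2$. By Kolmogorov's interpolation formula, the diagonal entries of their inverse covariance matrix are at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{\tau+|1+e^{\iota\lambda}|^2}=(\tau^2+4\tau)^{-1/2}.$$
Under the uniform design, the Kullback–Leibler divergence between $q_1=0$ and a centred $q_1=v$ is therefore at most $n\|v\|_2^2/(4\sqrt\tau)$. The two-point argument of Appendix A then gives the lower bound $c(\sqrt\tau/n)^{p/(2p+1)}$. Hence Theorem 3.1 would be false if $S$ were replaced by the spectrum of the errors.

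## 5 Concluding remarks

Under C1–C4 we have found the exact minimax rate when the minimum of the quantile spectrum is at most $\tau$, and the exact condition for attaining the oracle rate. A particular error law may allow a faster rate than its class does.

The lower bounds carry over to any larger model. The upper bound uses the independence of errors and covariates and the knowledge of $f$ in C2, and we make no claim for general heteroskedastic errors. The estimator requires the smoothness indices and the constants in C1–C4, and its second step searches a net. Sharp constants and a fast implementation are left open.

## Appendix: Proofs

Appendix A proves the theorems and Appendix B the supporting lemmas. The letters $c,C$ denote generic positive constants.

We write $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. It is subadditive over products, and $\mathsf H$ bounds the total variation distance. Two further standard facts are used.

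**(F1)** The joint law of $N$ blocks of $(X_i,\mathcal E_i)$, separated by gaps of length at least $L$, is within total variation $N\beta(L)$ of the product of their laws (Yu 1994).

**(F2)** For independent variables $\zeta_i$ and a separable VC-subgraph class of functions $\phi$ with envelope $F$,
$$\mathbb E\sup_\phi\Big|\sum_i\{\phi(\zeta_i)-\mathbb E\phi(\zeta_i)\}\Big|^4\le C\,\mathbb E\Big\{\sum_iF^2(\zeta_i)\Big\}^2,$$
where $C$ depends only on the VC index. This combines the moment inequality of Pollard (1990, Section 7) with the entropy bound of van der Vaart and Wellner (1996, Theorem 2.6.7).

## Appendix A

### Proof of Theorem 2.1

Constants in this proof do not depend on $R$ or $\tau$. Fix a smooth $\Psi$ supported on $[-1,1]$ with $|\Psi|\le1$, $\Psi(0)=1$ and $\int\Psi=0$. Put
$$h=c_1(w/n)^{1/(2p+1)},\qquad v(x_1)=c_0h^p\,\Psi\{(x_1-x_0)/h\},$$
with $c_0,c_1\le1$ small. For large $n$, $v$ is centred and belongs to $\Sigma(p,1)$. It suffices to find two priors on $\mathcal Q$, one with $q_1=0$ and one with $q_1=v$, under which the laws of the sample are within total variation $1/3$.

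*Case (c).* Compare $Q=0$ with $Q=v$, and reveal $(B_i)$. The square root of each density in (2.1) is absolutely continuous, and its derivative has squared $L^2$ norm at most $C/\tau$. Hence
$$\mathsf H^2\le Cn\|v\|_2^2/\tau\le Cc_1^{2p+1}.$$

*Case (b).* Use the same two functions. Since $n\|v\|_\infty^2\to0$, Lemma 1 lets us work with the labelled Poisson process defined there. The labels under the two functions agree unless a point falls between their graphs. This has probability at most $n'\int|v|\le Cc_1^{p+1}$.

*Case (a).* Put $k=\lceil nw\rceil$ and $w'=c_0w$. Then $wk^s\le2^sR$. Also $\|v\|_\infty\le w'$, because $w\ge n^{-p/(p+1)}$.

Let $\Gamma$ be smooth, with $0\le\Gamma\le1$, equal to one on $[0,1]$, and positive exactly on $(-1/2,3/2)$. Let $(\xi_j,\xi_j')$ be independent and uniform on
$$\mathcal D=\{(\xi,\xi'):|\xi+2\xi'|\le1,\ |\xi-2\xi'|\le1\},$$
which has area one. Define
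$$q(x_2)=w'\sum_{j\in\mathbb Z}\Gamma(kx_2-j)\{\xi_j+\xi_j'(kx_2-j)\}.$$
For small $c_0$ and large $n$, both $q$ and $q+v$ belong to $\mathcal Q$, with $c_\alpha=\int q$. These are the two priors. Since $s>1$, we have $nw^2\to0$, and Lemma 1 applies again.

Pass from $q$ to $q+v$ in two moves. First add $v$ where $\lfloor kx_2\rfloor$ is even, and then where it is odd. In the first move reveal the coefficients with odd index, and in the second those with even index.

In either move, the strips $-1/2<z<3/2$, with $z=kx_2-j$ and $j$ of the unrevealed parity, are disjoint and carry independent data. At most $k+3$ of them meet $[0,1]$. Completing the boundary strips with further labelled points can only increase the distance. On one strip the two surfaces are
$$Q_0(x)+w'\Gamma(z)(\xi+\xi'z)+\vartheta\,v(x_1)\mathbb I(0\le z<1),\qquad\vartheta\in\{0,1\},$$
where $Q_0$ is known.

Subtract $Q_0$ from the vertical coordinate and divide by $w'$. Points with $|y|>2$ then have nonrandom labels that do not depend on $\vartheta$. The number $N$ of remaining points is Poisson with mean $8n'w'/k\le C$. Their coordinates $x_{i,1},z_i,y_i$ are independent and uniform.

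Put $v_i=v(x_{i,1})\mathbb I(0\le z_i<1)/w'$. Given the points, let $p_\sigma(\mathbf y)$ be the probability of the label vector $\sigma\in\{0,1\}^N$ when $\vartheta=0$. When $\vartheta=1$ this probability is $p_\sigma(\mathbf y-\mathbf v)$. Let $\mathbf y^{(i)}$ be $\mathbf y$ with its first $i$ coordinates shifted. Then
$$\Big\{\sqrt{p_\sigma(\mathbf y)}-\sqrt{p_\sigma(\mathbf y-\mathbf v)}\Big\}^2\le N\sum_{i=1}^N\Big\{\sqrt{p_\sigma(\mathbf y^{(i-1)})}-\sqrt{p_\sigma(\mathbf y^{(i)})}\Big\}^2.\tag{A.1}$$

Only indices with $z_i\in[0,1)$ contribute, and for them $\Gamma(z_i)=1$. Fix such an index. The other labels restrict $(\xi,\xi')$ to a convex polygon in $\mathcal D$. As a function of $y_i$, $p_\sigma$ is therefore of the form treated in Lemma 2, with
$$\delta_i=\min\Big(1,\min_{l\ne i}|z_l-z_i|\Big).$$
By that lemma, the $i$th term of the sum in (A.1) has integral over $y_i$ at most $Cv_i^2\delta_i^{-1/4}$.

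Now $\mathbb E(\delta_i^{-1/4}\mid N,z_i)\le CN$, and $x_{i,1}$ is independent of all the $z_l$. Summing over $i$ and $\sigma$, the squared Hellinger distance for one strip is at most
$$Ch^{2p+1}w^{-2}\,\mathbb E(N^32^N)\le Ch^{2p+1}w^{-2}.$$
Each move thus has $\mathsf H^2\le Ckh^{2p+1}/w^2\le Cc_1^{2p+1}$.

In all three cases a small choice of $c_1$ completes the proof. □

### Proof of Theorem 3.1

By (F1) we may treat the three segments as independent, at a cost $o(1)$ in probability. We work on the events of Lemmas 3 and 5.

If no scale is accepted, Lemma 5 shows that $S_*>w_*/2$, and Lemma 3 gives the claim. Otherwise Lemma 5 shows that the chosen scale satisfies $w\le2(S_*+w_n)$. It also supplies a number $t_0\in[-3a,3a]$.

With $x=(x_1,x')$, write
$$\bar Q(x)-Q(x)=t_0+\Delta_1(x_1)+\Delta_2(x'),\qquad\Delta_1=\bar q_1-q_1 .$$
We have $\|\bar Q-Q\|_\infty\le3a$. Together with (B.5) and $\int\Delta_1=0$, this gives
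$$\Delta_1\in\Sigma(p,2),\qquad\|\Delta_1\|_\infty\le6a,\qquad\int|\Delta_2|\le Cw.\tag{A.2}$$

The constants are chosen in the following order. First $C_1$ is fixed by Lemma 5. Then come a small $\eta>0$ and $C_2\ge1$, both specified below. Finally $w_*$ is taken so small that Lemma 6 applies and $b\le a/2$.

*Conditioning.* For every admissible $P$ we have $|\bar Q+P-Q|+b\le12a$. Terms of (3.3) with $|\mathcal E_i|>12a$ therefore do not depend on $P$. Only the indices in
$$\mathcal I=\{i:J_i=1,\ |\mathcal E_i|\le12a\}$$
matter.

Let $\mathcal F$ be generated by segments 1 and 2, all errors in segment 3, and those $X_j$ in segment 3 for which $|\mathcal E_j|>12a$. If $|\mathcal E_j|\le12a$, then $|e_j|\le13a$ whatever the value of $X_j$. So the set $\mathcal I$ and the values $\hat H_i$, $i\in\mathcal I$, are $\mathcal F$-measurable. Given $\mathcal F$, the $X_i$ with $i\in\mathcal I$ are i.i.d. with density $f$.

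Put $Z_i=\mathcal E_i-t_0$. For $|t+t_0|\le12a$ define
$$\Lambda(t)=\frac1{m'}\sum_{i\in\mathcal I}(1-2\hat H_i)\{\mathbb I(Z_i\le t)-\mathbb I(Z_i\le0)\},$$
and set $\Lambda(t)=g(0)|t|$ elsewhere. By Lemma 6, on an $\mathcal F$-measurable event of probability $1-o(1)$ and for all real $t$,
$$\big|\Lambda(t)-g(0)|t|\big|\le\eta|t|+Cw,\qquad\#\{i\in\mathcal I:|Z_i|\le|t|\}\le Cn(|t|+w).\tag{A.3}$$
The constant $C$ does not depend on $\eta$. From now on we condition on $\mathcal F$ and assume (A.3).

*The mean criterion.* Define
$$\bar\Lambda(t)=\iint\Lambda\{t+\Delta_2(x')+by\}K(y)\,dy\,dx',\qquad D_b(t)=\int|t+by|K(y)\,dy .$$
By (A.2) and (A.3), if $C_2$ is a large enough multiple of $1/\eta$, then
$$\Big|\int\Lambda\{t+\Delta_2(x')\}\,dx'-g(0)|t|\Big|\le\eta(|t|+b).$$
Placing derivatives on the kernel gives
$$|\bar\Lambda^{(j)}(t)-g(0)D_b^{(j)}(t)|\le C_K\,\eta\,(|t|+b)b^{-j},\qquad j=0,1,2,$$
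where $C_K$ depends only on $K$. Also $D_b''(t)=2K(t/b)/b$.

Choose $\eta$ small in terms of $A$ and $K$. Then $\bar\Lambda''\asymp1/b$ on $[-b/2,b/2]$, and $\bar\Lambda'$ vanishes at some $t_*\in[-b/4,b/4]$. Moreover $\bar\Lambda(t)-\bar\Lambda(0)\asymp|t|$ for $|t|\ge b/2$. Consequently
$$\bar\Lambda(t)-\bar\Lambda(t_*)\asymp\varphi(t-t_*)\quad\text{for all }t,\qquad\varphi(t)=\min(t^2/b,|t|).\tag{A.4}$$
The number $t_*$ is the same for all cells.

Put $r=h^p$. Since $b\ge w_n\ge n^{-p/(p+1)}$, we have
$$r\le b,\qquad nh\varphi(r)\asymp1,\qquad\varphi(\delta)\ge(\delta/r)\varphi(r)\quad\text{for }\delta\ge r.\tag{A.5}$$
Fix a cell $I$ and let $\|\cdot\|$ be the supremum norm on $I$. Let $P_I$ be $t_*$ minus a Taylor polynomial of $\Delta_1$ on $I$. Then $\|\Delta_1+P_I-t_*\|\le2r$ and $\|P_I\|\le8a$.

For admissible $P$ with $\|P-P_I\|\le\delta$, the $i$th summand of $m'h\{M_I(P)-M_I(P_I)\}$ is bounded in absolute value by
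$$F_i=C\min(1,\delta/b)\,\mathbb I\big(X_{i,1}\in I,\ |Z_i|\le|\Delta_2(X_i')|+\delta+4b\big).$$
These indicators are independent. By (A.2) and (A.3) their means sum to at most $Cnh(\delta+b)$, and by (A.5) $nhb\ge c$. Therefore
$$\sum_i\mathbb EF_i\le Cnh\delta,\qquad\mathbb E\Big(\sum_iF_i^2\Big)^2\le C\{nh\varphi(\delta)\}^2.\tag{A.6}$$

If $\tilde f=f$, the mean of $M_I(P)-M_I(P_I)$ equals
$$\frac1h\int_I\{\bar\Lambda(\Delta_1+P)-\bar\Lambda(\Delta_1+P_I)\}\,dx_1 .$$
By (A.6), a general $\tilde f$ changes this by at most $Cn^{-p/(2p+1)}\delta$.

A polynomial of bounded degree is at least half its supremum, in absolute value, on a fixed fraction of $I$. Also $n^{-p/(2p+1)}\le Cr/b$. So for a large constant $C_3$, large $n$ and $\delta=\|P-P_I\|\ge C_3r$, (A.4) and (A.5) yield
$$\mathbb E\{M_I(P)-M_I(P_I)\}\ge2c\,\varphi(\delta)-C\varphi(r)-Cn^{-p/(2p+1)}\delta\ge c\,\varphi(\delta).\tag{A.7}$$

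*The fluctuation.* The summands arise from a finite-dimensional linear space by a fixed shift, a monotone map, subtraction of a fixed function and multiplication by a fixed function. They therefore form a VC-subgraph class whose index depends only on $p$ (van der Vaart and Wellner 1996, Lemmas 2.6.15 and 2.6.18).

Since $M_I(\hat P_I)\le M_I(P_I)$, Markov's inequality, (F2), (A.6) and (A.7) give, for $\delta\ge2C_3r$,
$$\mathbb P\big(\delta/2<\|\hat P_I-P_I\|\le\delta\big)\le C\{nh\varphi(\delta)\}^{-2}\le C(r/\delta)^2 .$$
Summing over dyadic $\delta$ gives $\mathbb E\|\hat P_I-P_I\|\le Cr$. Hence $\mathbb E\|\bar q_1+\hat P_I-q_1-t_*\|\le Cr$ on every cell.

Centring removes the common constant $t_*$, so $\mathbb E|\hat q_1(x)-q_1(x)|\le Cr\le Cr_n(S_*)$. The theorem follows from Markov's inequality. □

## Appendix B

### Lemmas for Theorem 2.1

**Lemma 1.** *Let the errors be a normal completion and put $n'=2An/\min(\alpha,1-\alpha)$. Consider a Poisson process of constant intensity $n'$ on $[0,1]^d\times\mathbb R$, in which each point $(x,y)$ carries the label $\mathbb I(y\le Q(x))$. A randomization that does not depend on $Q$ maps this process to within total variation $C\sqrt n\|Q\|_\infty+o(1)$ of the sample (1.1).*

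*Proof.* Thin the process to intensity $(n'/A)f(x)g_\alpha(y)$. Compare it with the labelled process of intensity $(n'/A)f(x)g_\alpha(y-Q(x))$. The Hellinger distance between two Poisson laws is at most that between their intensities, so $\mathsf H^2\le Cn\|Q\|_\infty^2$.

In the second process, the points with label $j$, listed in random order, are i.i.d. with the law of $(X_i,Y_i)$ given $H_i=j$. Their number is Poisson with mean at least $2n$. So with probability $1-o(1)$ there are at least $n$ points with each label. Simulate $H_1,\dots,H_n$ and assign to time $i$ the next unused point with label $H_i$. □

**Lemma 2.** *Let $z\in[0,1]$ and $0<\delta\le1$. Let $\mathcal K\subset\mathcal D$ be a convex polygon whose edges lie on lines $\xi+z_l\xi'=\text{const}$ with $|z_l-z|\ge\delta$. Let $V(y)$ be the area of $\mathcal K\cap\{\xi+z\xi'\le y\}$. Then, for all real $t$,*
$$\int\big\{\sqrt{V(y)}-\sqrt{V(y-t)}\big\}^2dy\le(4/\delta)^{1/4}t^2 .$$
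*The same holds for the complementary half-plane.*

*Proof.* Use the coordinates $(y,\xi')$ with $y=\xi+z\xi'$. This change of variables preserves area. Every edge becomes the graph of a function of $y$ with slope at most $1/\delta$ in absolute value. The chord length $V'$ is therefore $(2/\delta)$-Lipschitz on $\mathbb R$, and it is at most one.

Integrating $V'$ to the left of $y$ gives $V\ge\delta V'^2/4$. Hence
$$V'\le\min\{1,(4V/\delta)^{1/2}\}\le(4V/\delta)^{1/4}.$$
The function $\sqrt V$ is absolutely continuous, and
$$\int\{(\sqrt V)'\}^2=\frac14\int_{V>0}\frac{V'^2}V\le\frac14(4/\delta)^{1/4}\int_0^1u^{-3/4}du=(4/\delta)^{1/4}.$$
The Cauchy–Schwarz inequality gives the claim. The other half-plane follows by reflection. □

### Lemmas for Theorem 3.1

**Lemma 3.** *With probability $1-o(1)$, $\|\tilde Q-Q\|_\infty\le w_n^\gamma$. Moreover, for $k=\lceil n^{1/(2p+1)}\rceil$ there is an event $\Omega$ of probability $1-o(1)$ such that*
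$$\sup_x\mathbb E\{|\tilde q_{1,k}(x)-q_1(x)|\,\mathbb I_\Omega\}\le Cn^{-p/(2p+1)}.$$

*Proof.* Let $\Omega$ be the event that at least two thirds of the errors in segment 1 lie in $[-A,A]$. By C3, C4 and Chebyshev's inequality, $\mathbb P(\Omega)\to1$. Condition on errors in $\Omega$ and put
$$z_u(x_u)=\frac1m\sum_i\int e^{\iota\omega\{\mathcal E_i+Q(x)\}}\prod_{j\ne u}dx_j .$$
This function is a constant of modulus at most one times $e^{\iota\omega q_u}$. Its real part is at least $\frac23\cos\frac14-\frac13>0.3$. It follows that $\omega^{-1}\arg z_u-q_u$ is constant, and that $|\arg z-\arg z_u|\le C|z-z_u|$ for every complex $z$.

Given the errors, $z_{u,k}(x)$ is an average of independent terms, each bounded by $Ck$ and with variance at most $Ck$. Its bias for $z_u(x)$ is at most $C(k^{-s}+n^{-p/(2p+1)})$, with $k^{-p}$ in place of $k^{-s}$ when $u=1$. This proves the second claim.

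For $k=\lceil n^{1/(2s+1)}\rceil$, apply Bernstein's inequality to the $O(k)$ coefficients of $z_{u,k}$. With probability $1-o(1)$,
$$\max_u\|\tilde q_{u,k}-q_u\|_\infty\le Cn^{-s/(2s+1)}\sqrt{\log n}.$$
By Chebyshev's inequality, C3 and C4, the sample $\alpha$-quantile of the errors is $O_{\mathbb P}(n^{-1/2})$, uniformly over the error laws. So $|\tilde c-c_\alpha|$ obeys the same bound as the components. That bound is $o(w_n^\gamma)$ by the choice of $\gamma$. □

In the remaining lemmas $\tilde Q$ is fixed and $\|\tilde Q-Q\|_\infty\le w_n^\gamma\le a$. For $w\in\mathcal W$ define
$$\rho_\lambda(t)=\mathbb P\{J_0=1,\ \hat H_0(\lambda)\ne\mathbb I(\mathcal E_0\le t)\}.$$

**Lemma 4.** *For every interval $U\subset[-12a,12a]$,*
$$\big|\mathbb P(J_0=1,\ \mathcal E_0\in U)-g(0)|U|\big|\le Cw_*^{\gamma-1/2}|U|.\tag{B.1}$$
*If $w\ge S_*$, then $\rho_\lambda(0)\le Cw$ for some $\lambda$ in the grid of Step 2.*

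*Proof.* If $\mathcal E_0\in U$ and $J_0=0$, then $|\mathcal E_j|\le14a$ for some $0<|j|<\ell$. By C4 this has probability at most $C\ell a|U|$. Since $g$ is Lipschitz and $\ell a\le2w_*^{\gamma-1/2}$, we obtain (B.1).

Let $\sigma_k=\operatorname{cov}(H_0,H_k)$. By C3, $\sum_kk^2|\sigma_k|\le C$. Thus $S''$ is bounded, and the grid point $\lambda$ nearest to a minimizer of $S$ satisfies
$$S(\lambda)\le S_*+C\ell^{-2}\le Cw.$$

For a finitely supported real sequence $(u_j)$,
$$\sum_ju_ju_{j+k}=\sum_ju_j^2-\tfrac12\sum_j(u_{j+k}-u_j)^2,$$
and the last sum is at most $k^2\sum_j(u_{j+1}-u_j)^2$. Hence
$$\mathbb E\Big|\sum_ju_je^{\iota j\lambda}(H_j-\alpha)\Big|^2\le S(\lambda)\sum_ju_j^2+C\sum_j(u_{j+1}-u_j)^2.\tag{B.2}$$
Put $T_i=\sum_j\nu\{(j-i)/\ell\}e^{\iota j\lambda}(H_j-\alpha)$. Both $\nu$ and $\nu'$ are Lipschitz, so (B.2) gives
$$\mathbb E|T_1|^2\le C\ell w,\qquad\mathbb E|T_{i+1}-T_i|^2\le Cw/\ell .$$
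By telescoping and Minkowski's inequality, $\mathbb E\max_{1\le i\le\ell}|T_i|^2\le C\ell w$.

When $J_i=1$, every neighbour that enters (3.1) has $\mathbb I(e_{i+j}\le0)=H_{i+j}$. In that case
$$\hat H_i(\lambda)=\mathbb I\{H_i-\operatorname{Re}(e^{-\iota i\lambda}T_i)>1/2\},$$
which equals $H_i$ unless $|T_i|\ge1/2$. At most one $i\in\{1,\dots,\ell\}$ has $J_i=1$. By stationarity,
$$\ell\,\rho_\lambda(0)\le\mathbb P\Big(\max_{1\le i\le\ell}|T_i|\ge\tfrac12\Big)\le C\ell w .\qquad\square$$

**Lemma 5.** *Let $C_1$ be large enough and $w_*$ small enough. With probability $1-o(1)$, every $w\in\mathcal W$ with $w\ge S_*$ is accepted, and the minimizer at every accepted $w$ satisfies (B.5) below for some $t_0\in[-3a,3a]$. Neither $C_1$ nor the constant in (B.5) depends on $w_*$.*

*Proof.* Let $\mathcal R_w(Q',\lambda)$ be the mean of (3.2). Every candidate has $\|Q'-Q\|_\infty\le3a$. On $\{|\mathcal E_0|>12a\}$, the indicator $\mathbb I(\mathcal E_0\le t)$ does not depend on $t\in[-3a,3a]$. On the complement, $J_0$ and $\hat H_0(\lambda)$ do not involve $X_0$. Therefore
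$$\mathcal R_w(Q',\lambda)=\int\rho_\lambda\{Q'(x)-Q(x)\}f(x)\,dx.\tag{B.3}$$

The contribution of a stretch depends only on its first $3L$ observations. By (F1) the stretches may be treated as independent, at a cost
$$N\beta(L)\le Cn^{1-s(1+\theta)/(2s+2)}=o(1).$$
Each stretch contributes zero or one, so $N\ell\hat{\mathcal R}_w$ is then binomial with mean $N\ell\mathcal R_w$. Also $N\ell w\ge cnw_n$. Bernstein's inequality gives
$$\mathbb P\big(|\hat{\mathcal R}_w-\mathcal R_w|>\tfrac12\mathcal R_w+C_0w\big)\le2\exp(-cC_0nw_n).\tag{B.4}$$
The standard entropy bound for Hölder balls gives $\log|\mathcal Q_w|\le Cw^{-1/s}\le Cnw_n$. So for large $C_0$, with probability $1-o(1)$, the event in (B.4) occurs for no triple $(w,Q',\lambda)$.

Suppose $w\ge S_*$. Take $\lambda$ from Lemma 4 and a net point $Q'$ within $w$ of $Q$. This $Q'$ is a candidate, and (B.3) gives $\mathcal R_w\le\rho_\lambda(0)+Aw\le Cw$. Hence $w$ is accepted if $C_1$ is large.

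Conversely, an accepted $w$ has $\mathcal R_w(\bar Q,\hat\lambda)\le Cw$. Let $t_0$ minimize the continuous function $\rho_{\hat\lambda}$ on $[-3a,3a]$. If $\mathcal E_0$ lies strictly between $t$ and $t_0$, the decoded hit disagrees with one of the two thresholds. For small $w_*$, (B.1) therefore yields
$$\tfrac12g(0)|t-t_0|\le\rho_{\hat\lambda}(t)+\rho_{\hat\lambda}(t_0)\le2\rho_{\hat\lambda}(t),\qquad|t|\le3a.$$
Combining this with (B.3) and $f\ge A^{-1}$,
$$\rho_{\hat\lambda}(t_0)\le Cw,\qquad\int|\bar Q-Q-t_0|\,dx\le Cw.\tag{B.5}$$
□

**Lemma 6.** *Fix $\eta\in(0,1)$ and let $w_*$ be small enough. Condition on segments 1 and 2, and suppose that (B.5) holds. Then (A.3) holds with probability at least $1-C_\eta/(nw_n)$, and the constant $C$ in (A.3) does not depend on $\eta$.*

*Proof.* Let $E_i\subset\{J_i=1\}$ be a stationary sequence of events, each determined by the observations at distance less than $\ell$ from $i$. At most seven indices in $[-3\ell,3\ell]$ have $J_i=1$. Hence
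$$\operatorname{var}\Big(\frac1{m'}\sum_i\mathbb I_{E_i}\Big)\le\frac1{m'}\Big\{7\,\mathbb P(E_0)+2\sum_{j>\ell}\beta(j)\Big\}\le\frac Cn\{\mathbb P(E_0)+w\}.\tag{B.6}$$

Apply this first to $E_i=\{J_i=1,\ \hat H_i\ne\mathbb I(Z_i\le0)\}$. By (B.5) and Chebyshev's inequality, the proportion of these indices is at most $Cw$, except with probability $C/(nw)$.

Next, for $|t+t_0|\le12a$, put
$$\Lambda_0(t)=\frac1{m'}\sum_{i\in\mathcal I}|\mathbb I(Z_i\le t)-\mathbb I(Z_i\le0)| .$$
Let $\eta'$ be a small multiple of $\eta$. Consider the points $\pm w(1+\eta')^j$, $j\ge0$, that lie in this range, together with its two endpoints. By (B.1), (B.6) and Chebyshev's inequality, at each such point
$$\mathbb P\big\{\big|\Lambda_0(t)-g(0)|t|\big|>\eta'|t|\big\}\le C/(\eta'^2n|t|),$$
provided $w_*$ is small. These probabilities sum to at most $C_\eta/(nw)$.

The function $\Lambda_0$ is monotone on each side of zero. So outside these events $\big|\Lambda_0(t)-g(0)|t|\big|\le\eta|t|+Cw$ throughout the range. This gives the counting bound in (A.3).

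Finally, an index with $\hat H_i=\mathbb I(Z_i\le0)$ contributes equally to $\Lambda$ and $\Lambda_0$. Thus $|\Lambda-\Lambda_0|\le Cw$, which gives the other bound in (A.3). □

## References

Borichev, A., Sodin, M. and Weiss, B. (2018), "Spectra of stationary processes on $\mathbb Z$", in *50 Years with Hardy Spaces*, Birkhäuser.

Cheng, Y. and De Gooijer, J.G. (2023), "Estimating generalized additive conditional quantiles for absolutely regular processes", arXiv:2306.03674.

Cheng, Y., De Gooijer, J.G. and Zerom, D. (2009), "Efficient estimation of an additive quantile regression model", working paper; published in *Scandinavian Journal of Statistics*, **38** (2011), 46–62.

De Gooijer, J.G. and Zerom, D. (2003), "On additive conditional quantiles with high-dimensional covariates", *Journal of the American Statistical Association*, **98**, 135–146.

Dette, H., Hallin, M., Kley, T. and Volgushev, S. (2015), "Of copulas, quantiles, ranks and spectra: an $L_1$-approach to spectral analysis", *Bernoulli*, **21**, 781–831.

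Ghosh, S. and Peres, Y. (2017), "Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues", *Duke Mathematical Journal*, **166**, 1789–1858.

Gregory, K., Mammen, E. and Wahl, M. (2021), "Statistical inference in sparse high-dimensional additive models", *Annals of Statistics*, **49**, 1514–1536.

Horowitz, J.L., Klemelä, J. and Mammen, E. (2006), "Optimal estimation in additive regression models", *Bernoulli*, **12**, 271–298.

Horowitz, J.L. and Lee, S. (2005), "Nonparametric estimation of an additive quantile regression model", *Journal of the American Statistical Association*, **100**, 1238–1249.

Jirak, M., Meister, A. and Rohde, A. (2026), "Asymptotic equivalence for nonparametric additive regression", arXiv:2602.10274.

Kim, W., Linton, O.B. and Hengartner, N.W. (1999), "A computationally efficient oracle estimator for additive nonparametric regression with bootstrap confidence intervals", *Journal of Computational and Graphical Statistics*, **8**, 278–297.

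Korostelev, A.P. and Tsybakov, A.B. (1993), *Minimax Theory of Image Reconstruction*, Springer.

Lee, Y.K., Mammen, E. and Park, B.U. (2010), "Backfitting and smooth backfitting for additive quantile models", *Annals of Statistics*, **38**, 2857–2883.

Li, T.-H. (2008), "Laplace periodogram for time series analysis", *Journal of the American Statistical Association*, **103**, 757–768.

Pollard, D. (1990), *Empirical Processes: Theory and Applications*, Institute of Mathematical Statistics.

Reiß, M. and Selk, L. (2017), "Efficient estimation of functionals in nonparametric boundary models", *Bernoulli*, **23**, 1022–1055.

van de Geer, S. and Muro, A. (2014), "The additive model with different smoothness for the components", arXiv:1405.6584.

van der Vaart, A.W. and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Wahl, M. (2014), "A theory of nonparametric regression in the presence of complex nuisance components", arXiv:1403.1088.

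Xiao, Z., Linton, O.B., Carroll, R.J. and Mammen, E. (2003), "More efficient local polynomial estimation in nonparametric regression with autocorrelated errors", *Journal of the American Statistical Association*, **98**, 980–992.

Yang, Y. (2001), "Nonparametric regression with dependent errors", *Bernoulli*, **7**, 633–655.

Yu, B. (1994), "Rates of convergence for empirical processes of stationary mixing sequences", *Annals of Probability*, **22**, 94–116.
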